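# Agentic Subjective Q-Learning Equilibria without Densities or Harris Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who treats partial information as a Markov state learns a model that depends on the policies in use. A policy profile is an agentic subjective Q-learning equilibrium if it is optimal for the models it generates. The existence theorem for this concept assumes finite perceived state and action spaces, bounded equicontinuous transition densities, and positive Harris recurrence. We prove an existence theorem which allows Borel perceived states, compact action spaces, singular or discontinuous kernels, and several invariant measures. We then locate two sharp recurrence thresholds. Uniformly integrable return times give existence, while uniformly bounded mean return times do not. For exploring agents, an exponential moment under each policy gives existence, while no subexponential moment does. The counterexample also shows that the earlier theorem fails if its reference measure is only σ-finite. Finally, we treat systems which contract on average and are observed through threshold quantizers. For all thresholds outside a set of Hausdorff dimension zero, equilibria exist and every exploring profile is uniquely ergodic. No noise density or irreducibility is assumed.

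## 1 Subjective Equilibrium in Irregular Environments

Suppose that several agents act on a hidden Markov system, and that each runs Q-learning on a function of the hidden state. What an agent learns is an average of the true costs and transitions, weighted by the invariant measure of the system. That measure depends on everyone's policies, so it is unclear whether learning and optimization can be made consistent.

This equilibrium concept comes from Yongacoglu et al. (2024), and its existence was raised as a question there and in Kara & Yüksel (2024). The paper *Agentic Subjective Q-Learning Equilibrium*, cited below as ASQ, gives an existence result (Theorem 4.1) for finite quantizers and finite action sets. It assumes bounded equicontinuous transition densities and positive Harris recurrence under every profile. Its proof uses the total variation continuity of the invariant measure in the policy, taken from Yüksel (2024).

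That continuity fails in simple systems. For $X_{t+1}=(X_t+U_t)/3$ with i.i.d. actions in $\{0,2\}$, different action probabilities give mutually singular invariant measures. We will also see that recurrence under each policy does not by itself ensure existence.

For finite models, related fixed points are studied by Perkins & Pendrith (2002), Dudebout & Shamma (2012), Esponda & Pouzo (2021) and Satpathy (2026). Hamed et al. (2026) study the learning of empirical evidence equilibria under weak coupling. On infinite spaces, Anderson et al. (2022) prove the existence of Berk–Nash equilibria for a single agent who observes the state, with a weakly continuous kernel and a parametric family of models. Here there are several agents, the state is hidden, and the policies are discontinuous functions of it.

**Contributions.**

- Theorem 4.1 gives existence for Borel perceived states and compact action spaces. It needs no transition density on the hidden space, no Harris recurrence and no uniqueness of invariant measures.
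- Corollary 4.1 specializes it to finite quantizers and Borel kernels. For a finite reference measure, it recovers the theorem of ASQ with both equicontinuity and recurrence deleted. It also gives criteria which involve no densities.
- Theorem 4.2 establishes the two recurrence thresholds. Its counterexample satisfies the hypotheses of ASQ with a σ-finite reference measure.
- Theorem 5.1 covers every system which contracts on average and has a logarithmic noise moment, for all quantizer thresholds outside a set of dimension zero. In this class the ergodicity needed for Q-learning is proved rather than assumed.

## 2 Towards General Equilibria: The Hidden System and the Perceived Models

### 2.1 The Hidden System

There are $N$ agents, and

$$X_{t+1}=F(X_t,U_t,W_t),\qquad U_t=(U^1_t,\dots,U^N_t),\qquad Y^i_t=\rho^i(X_t).$$

The noise $W_t$ is i.i.d., and $F$ and $\rho^i$ are Borel. The state space $\mathbb X$ is a Borel subset of a Polish space with metric $d$. The action spaces $\mathbb U^i$ are compact metric, and the perceived state spaces $\mathbb Y^i$ are standard Borel. Write $\mathbb U=\prod_i\mathbb U^i$, $\mathbb Y=\prod_i\mathbb Y^i$ and $\rho=(\rho^1,\dots,\rho^N)$, and let $\mathcal T(dx'|x,u)$ be the transition kernel. Observation noise can be included in the state.

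The costs are bounded and Borel, normalized so that $c^i:\mathbb X\times\mathbb U\to[0,1]$. The discount factor is $\beta\in(0,1)$.

Let $\Gamma^i$ be the set of stochastic kernels from $\mathbb Y^i$ to $\mathbb U^i$, and let $\Gamma=\prod_i\Gamma^i$. For $\gamma\in\Gamma$ and a measure $\pi$ on $\mathbb X$, put

$$\gamma(du|x)=\prod_i\gamma^i(du^i|\rho^i(x)),\quad P_\gamma(x,\cdot)=\int\mathcal T(\cdot|x,u)\gamma(du|x),\quad (\pi\otimes\gamma)(dx,du)=\pi(dx)\gamma(du|x).$$

Invariant measures are always probability measures.

To allow exploration, fix probability measures $\nu^i$ on $\mathbb U^i$, uniform when $\mathbb U^i$ is finite. For $\eta\in[0,1)$ and $g\in\Gamma$, let $g^i_\eta=(1-\eta)g^i+\eta\nu^i$, and let $\Gamma_\eta=\{g_\eta:g\in\Gamma\}$.

We will use one countable family $\mathcal D$ of bounded Lipschitz functions. It is the rational span of $1$ and the functions $\min\{1,k\,d(x,\mathbb X\setminus O)\}$, where $k\in\mathbb N$ and $O\ne\mathbb X$ is a finite union of sets from a fixed countable base. The indicator of any open set is an increasing limit of members of $\mathcal D$. Hence $\mathcal D$ determines weak convergence of probability measures, and it is dense in $L^1(\pi)$ for every probability measure $\pi$.

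### 2.2 The Perceived Model and Q-Learning

Given $\gamma$ and a probability measure $\pi$, let $\pi^i$ be the law of $\rho^i(X)$ under $\pi$. Let $\pi(dx|y)$ be a regular conditional law of $X$ given $\rho^i(X)=y$. The model perceived by Agent $i$ is

$$
\begin{aligned}
C^i(y,a)&=\iint c^i(x,a,u^{-i})\,\gamma^{-i}(du^{-i}|x)\,\pi(dx|y),\\
P^i(B|y,a)&=\iint \mathcal T\big((\rho^i)^{-1}(B)\,|\,x,a,u^{-i}\big)\,\gamma^{-i}(du^{-i}|x)\,\pi(dx|y).
\end{aligned}\tag{1}
$$

The following known result connects such models to learning.

**Theorem 2.1** (Kara & Yüksel, 2024, Theorem 2.1). *Let $\mathbb Y^i$ and $\mathbb U^i$ be finite. Suppose that, almost surely, each pair $(y,a)$ is visited infinitely often, and the average cost and next-state frequencies over these visits converge to $C(y,a)$ and $P(\cdot|y,a)$. Then Q-learning with step size $1/(1+\text{number of visits})$ converges almost surely to the solution of*

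$$Q(y,a)=C(y,a)+\beta\sum_{y'}P(y'|y,a)\min_{a'}Q(y',a').$$

## 3 Agentic Subjective Q-Learning Equilibrium with General Perceived States

**Definition 3.1.** *A pair $(\gamma,\pi)$ with $\gamma=g_\eta$ is an* equilibrium with exploration rate $\eta$ *if:*

- *$\pi$ is invariant for $P_\gamma$.*
- *For each $i$ there is a Borel function $V^i:\mathbb Y^i\to[0,(1-\beta)^{-1}]$ such that, with the model (1) and*

$$Q^i(y,a)=C^i(y,a)+\beta\int V^i(y')P^i(dy'|y,a),\tag{2}$$

*we have, for $\pi^i$-almost every $y$,*

$$V^i(y)=\min_aQ^i(y,a)=\int Q^i(y,a)\,g^i(da|y).\tag{3}$$

Suppose that $\eta=0$, the sets $\mathbb Y^i,\mathbb U^i$ are finite, and the invariant measure is unique and charges every bin. This is then Definition 3.1 of ASQ, with randomized policies as in its existence proof. The conditional laws in that definition are undefined on null bins. On those bins we require only that the values lie in the feasible range.

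**Remark 3.1.** With several invariant measures, one cannot in general demand that $\pi$ be ergodic. Take two hidden states, one uninformed agent and $\eta=0$. One action keeps the state and costs $1/3$. Two other actions flip the state and have cost vectors $(0,1)$ and $(1,0)$. Any flipping makes $\pi$ uniform, and flipping is then suboptimal. So in equilibrium the agent never flips, and $\pi$ must give each state mass at least $1/3$. A non-ergodic $\pi$ describes data pooled over runs. A unique invariant measure is ergodic.

## 4 Existence of Equilibria and Sharp Recurrence Conditions

Let $\lambda=\lambda^1\otimes\dots\otimes\lambda^N$ be a product of probability measures on the spaces $\mathbb Y^i$. Suppose that $\pi$ is a finite measure with $\pi\circ\rho^{-1}\ll\lambda$, and that $f$ is bounded and Borel. We write $[f\pi]\in L^1(\lambda)$ for the density of $B\mapsto\int_{\rho^{-1}(B)}f\,d\pi$. Then

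$$\|[f\pi]\|_1\le\int|f|\,d\pi.\tag{4}$$

**Assumption 4.1.** *There are such a product measure $\lambda$ and nonempty compact sets $K_1,K_2,\ldots\subset\mathbb X$ for which:*

*(i) $\mathcal T(\rho^{-1}(\cdot)|x,u)\ll\lambda$ for all $(x,u)$.*

*(ii) The costs $c^i$, and the maps $(x,u)\mapsto[f\mathcal T(\cdot|x,u)]\in L^1(\lambda)$ for $f\in C_b(\mathbb X)$, have continuous restrictions to each $K_m\times\mathbb U$.*

*(iii) Every $\gamma\in\Gamma_\eta$ has an invariant measure in*

$$\mathcal K=\{\pi\in\mathcal P(\mathbb X):\pi(K_m)\ge1-1/m\text{ for all }m\}.$$

Condition (i) concerns only the observations, and it is automatic for finite or countable quantizers. It is a dynamic form of the absolutely continuous information of Milgrom & Weber (1985). The continuity in (ii) is of the semi-uniform Feller type of Feinberg et al. (2022), but it is needed only on the sets $K_m$. This will let us use Lusin's theorem for kernels with no continuity in the state. Under (i), the $L^1(\lambda)$-valued maps in (ii) are Borel, since they are weakly measurable and $L^1(\lambda)$ is separable.

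### 4.1 The General Theorem

We identify policies in $\Gamma^i$ that agree $\lambda^i$-almost everywhere and use the Young topology. Thus $g_n\to g$ means that $\int h(a)g_n(da|\cdot)\to\int h(a)g(da|\cdot)$ weak\* in $L^\infty(\lambda^i)$ for each $h\in C(\mathbb U^i)$. This makes $\Gamma^i$ a compact, convex, metrizable subset of a locally convex Hausdorff space; see Balder (1988).

Measures carry the weak topology. Let $\mathcal M$ be the set of sub-probability measures $\mu$ on $\mathbb X\times\mathbb U$ with $\mu(K_m^c\times\mathbb U)\le1/m$ for all $m$. Both $\mathcal M$ and $\mathcal K$ are convex, tight and closed, hence compact. Put

$$\Pi=\mathcal K\cap\{\mu\mathcal T:\mu\in\mathcal M\}.$$

An invariant measure $\pi\in\mathcal K$ of $P_\gamma$ belongs to $\Pi$, because $\pi=(\pi\otimes\gamma)\mathcal T$.

**Lemma 4.1.** *Let Assumption 4.1(i)–(ii) hold.*

*(a) Let $\phi$ be a bounded Borel map from $\mathbb X\times\mathbb U$ to a separable Banach space, with continuous restriction to each $K_m\times\mathbb U$. Then $\mu\mapsto\int\phi\,d\mu$ is norm continuous on $\mathcal M$.*

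*(b) The map $\mu\mapsto\mu\mathcal T$ is continuous on $\mathcal M$, and $\Pi$ is convex and compact. For $f\in C_b(\mathbb X)$, the map $\pi\mapsto[f\pi]$ is norm continuous on $\Pi$.*

*(c) For Borel $B\subset\mathbb Y$, the map $(\pi,\gamma)\mapsto1_B(\rho(x))\,(\pi\otimes\gamma)(dx,du)$ is continuous from $\Pi\times\Gamma$ to $\mathcal M$.*

*Proof.* (a) By Dugundji's extension theorem, there is a continuous $\phi_m$ which agrees with $\phi$ on $K_m\times\mathbb U$ and takes values in the convex hull of $\phi(K_m\times\mathbb U)$. If $\mu_n\to\mu$, then $\int\phi_m\,d\mu_n\to\int\phi_m\,d\mu$ weakly in the Banach space. These integrals lie in the closed convex hull of $\phi(K_m\times\mathbb U)\cup\{0\}$, which is norm compact. So they converge in norm. Finally, $\|\int(\phi-\phi_m)\,d\mu\|\le2\|\phi\|_\infty/m$ throughout $\mathcal M$.

(b) We have $[f(\mu\mathcal T)]=\int[f\mathcal T(\cdot|x,u)]\,\mu(dx,du)$, which is norm continuous in $\mu$ by (a). Integration against $\lambda$ shows that $\mu\mapsto\mu\mathcal T$ is continuous. This map is affine, so $\Pi$ is convex and compact.

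Suppose that $\pi_n=\mu_n\mathcal T\to\pi$ in $\Pi$. Every subsequence has a further subsequence along which $\mu_n\to\mu$ for some $\mu\in\mathcal M$. Then $\pi=\mu\mathcal T$, and $[f\pi_n]\to[f\pi]$ along that subsequence. The whole sequence therefore converges.

(c) Let $(\pi_n,\gamma_n)\to(\pi,\gamma)$. Since $\mathcal M$ is compact, it suffices to test against the measure-determining functions $f(x)\prod_ih^i(u^i)$, with $f\in C_b(\mathbb X)$ and $h^i\in C(\mathbb U^i)$. The resulting integral is

$$\int_B[f\pi_n](y)\prod_i\Big(\int h^i(a)\gamma^i_n(da|y^i)\Big)\lambda(dy).$$

The first factor converges in $L^1(\lambda)$ by (b). The product is uniformly bounded, and by Fubini's theorem it converges against every function $\prod_ib^i(y^i)$ with $b^i\in L^1(\lambda^i)$. These functions span a dense subspace of $L^1(\lambda)$, so the product converges weak\*. Hence the integral converges to the required limit. □

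**Theorem 4.1.** *[Existence] Let $\eta\in[0,1)$ and let Assumption 4.1 hold. Then there is an equilibrium $(\gamma,\pi)$ with exploration rate $\eta$ and with $\pi\in\mathcal K$.*

The proof treats the invariant measure as an unknown, as in Esponda & Pouzo (2021). It treats the value functions as further unknowns with the weak\* topology, as in Nowak & Raghavan (1992). No continuity of the conditional laws in (1) is needed.

*Proof.* We use the Kakutani–Fan–Glicksberg theorem (Aliprantis & Border, 2006, Corollary 17.55). It gives a fixed point for any correspondence with closed graph and nonempty convex values from a nonempty compact convex subset of a locally convex Hausdorff space into itself.

**The correspondence.** Let $\mathcal V^i=\{V\in L^\infty(\lambda^i):0\le V\le(1-\beta)^{-1}\}$, with the weak\* topology. The set $\mathbb S=\Gamma\times\Pi\times\prod_i\mathcal V^i$ is nonempty, compact, convex and metrizable. For $z=(g,\pi,V)\in\mathbb S$, define $Q^i_z$ by (1)–(2) with $\gamma=g_\eta$, and put

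$$H^i_V(x,u)=c^i(x,u)+\beta\int V^i(y^i)\,[\mathcal T(\cdot|x,u)](y)\,\lambda(dy).$$

For $\sigma\in\Gamma^i$ and Borel $B\subset\mathbb Y^i$, let

$$
\begin{aligned}
J^i_B(\sigma;z)&=\int1_B(\rho^i(x))H^i_V(x,u)\,\big(\pi\otimes(\sigma,g_\eta^{-i})\big)(dx,du)\\
&=\int_B\pi^i(dy)\int Q^i_z(y,a)\,\sigma(da|y).
\end{aligned}
$$

This does not depend on the choice of representatives, since $\pi\circ\rho^{-1}\ll\lambda$ for $\pi\in\Pi$. Let $\Phi(z)$ consist of all $(g',\pi',V')\in\mathbb S$ such that

$$(\pi'\otimes g_\eta)\mathcal T=\pi',\tag{5}$$

$$\int_BV'^i\,d\pi^i=J^i_B(g'^i;z)\le J^i_B(\sigma;z)\quad\text{for all }i,B,\sigma.\tag{6}$$

**Nonempty convex values.** The constraints are affine in $(g',\pi',V')$, so $\Phi(z)$ is convex. Condition (iii) gives a solution of (5).

For $x\in\bigcup_mK_m$, the function $H^i_V(x,\cdot)$ is continuous, and this union has $\pi$-measure one. By bounded convergence, $Q^i_z(y,\cdot)$ is continuous for $\pi^i$-almost every $y$. It is also Borel in $y$. The measurable maximum theorem gives a Borel minimizer $g'^i$ and a Borel minimum $V'^i$, which we extend by constants over the null set. Since $0\le Q^i_z\le1+\beta/(1-\beta)=(1-\beta)^{-1}$, we have $V'^i\in\mathcal V^i$. These choices satisfy (6).

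**Closed graph.** The left side of (5) is continuous in $(\pi',g)$ by Lemma 4.1(b)–(c). The left side of (6) equals $\int1_B(y^i)V'^i(y^i)[\pi](y)\lambda(dy)$, which is jointly continuous by Lemma 4.1(b).

It remains to show that $J^i_B$ is jointly continuous. For fixed $V$, this follows from Lemma 4.1(a) and (c). Now let $V_n\to V$. The set $\{[\mathcal T(\cdot|x,u)]:(x,u)\in K_m\times\mathbb U\}$ is norm compact, and bounded weak\* convergence is uniform on norm compact sets. Thus $H^i_{V_n}\to H^i_V$ uniformly on $K_m\times\mathbb U$. Consequently,

$$\limsup_n\ \sup_{\mu\in\mathcal M}\int|H^i_{V_n}-H^i_V|\,d\mu\le\frac1{m(1-\beta)}\quad\text{for every }m.$$

Joint continuity follows, and the graph is closed.

**The fixed point.** Let $z\in\Phi(z)$. By (5), $\pi$ is invariant under $g_\eta$. The equality in (6) gives $V^i(y)=\int Q^i_z(y,a)g^i(da|y)$ almost everywhere. Taking a measurable minimizer for $\sigma$ gives $V^i(y)\le\min_aQ^i_z(y,a)$ almost everywhere. Together these give (3). □

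### 4.2 Kernels without Continuity in the State

Call a family of probability measures *uniformly dominated* if there is a finite measure $\kappa$ such that $\sup_\pi\pi(A)\to0$ as $\kappa(A)\to0$.

**Lemma 4.2.** *Let Assumption 4.1(i) hold, and let the maps in (ii) be continuous in $u$ for each fixed $x$. If the profiles in $\Gamma_\eta$ have invariant measures $\pi_\gamma$ forming a uniformly dominated family, then Assumption 4.1 holds.*

*Proof.* Consider the map

$$x\mapsto\Big((c^i(x,\cdot))_i,\ \big(u\mapsto[f\mathcal T(\cdot|x,u)]\big)_{f\in\mathcal D}\Big).$$

It is Borel into the separable metrizable space $C(\mathbb U)^N\times C(\mathbb U;L^1(\lambda))^{\mathcal D}$. By Lusin's theorem, it is continuous on a compact set $K_m$ with $\kappa(K_m^c)$ so small that $\pi_\gamma(K_m^c)<1/m$ for all $\gamma$. This gives (iii), and it gives (ii) for the costs and for $f\in\mathcal D$.

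Let $(x_n,u_n)\to(x,u)$ in $K_m\times\mathbb U$, and write $T_n,T$ for the corresponding transition laws. Then $T_n\to T$ weakly, since $\mathcal D$ determines convergence. For $f\in C_b(\mathbb X)$ and $f'\in\mathcal D$, inequality (4) gives

$$\limsup_n\|[fT_n]-[fT]\|_1\le2\int|f-f'|\,dT.$$

The right side can be made arbitrarily small. □

**Corollary 4.1.** *Let all $\mathbb Y^i$ and $\mathbb U^i$ be finite. Each of the following implies that an equilibrium with exploration rate $\eta$ exists.*

*(a) There is a finite measure $\psi$ with $\mathcal T(\cdot|x,u)\le\psi$ for all $(x,u)$.*

*(b) This bound holds with $\psi$ finite on compact sets, and the profiles in $\Gamma_\eta$ have invariant measures forming a tight family.*

*(c) For some initial law $\mu_0$, the averages $\frac1n\sum_{t<n}\mu_0P_\gamma^t$ converge in total variation to invariant measures $\pi_\gamma$, uniformly over $\gamma\in\Gamma_\eta$.*

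*(d) $\eta>0$ and each $P_\gamma$, $\gamma\in\Gamma_\eta$, is geometrically ergodic. Alternatively, $\eta\ge0$ and each is uniformly ergodic. The constants may depend on $\gamma$.*

Here geometric ergodicity means that, for some Borel $v:\mathbb X\to[1,\infty)$ with $\pi_\gamma(v)<\infty$, the operators $P_\gamma^n-\mathbf 1\otimes\pi_\gamma$ are bounded and decay geometrically for the norm $\|f\|_v=\sup|f|/v$. Uniform ergodicity is the case $v\equiv1$.

*Proof.* By Lemma 4.2 and Theorem 4.1, it suffices to find a uniformly dominated family of invariant measures.

(a) The averages $\frac1n\sum_{t=1}^nP_\gamma^t(x,\cdot)$ have densities in the unit ball of $L^\infty(\psi)$. Any weak\* cluster point is the density of an invariant measure $\pi_\gamma\le\psi$.

(b) Choose compact sets $A_k$ with $\pi_\gamma(A_k^c)\le1/k$ for all $\gamma$. Then $\pi_\gamma(A)\le\psi(A\cap A_k)+1/k$. Take $\kappa=\sum_k2^{-k}\psi(\cdot\cap A_k)/(1+\psi(A_k))$.

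(c) The kernel $\bar P(x,\cdot)=\sum_u\mathcal T(\cdot|x,u)$ dominates every $P_\gamma$. For the finite measure $\kappa=\sum_{t\ge0}(2|\mathbb U|)^{-t}\mu_0\bar P^t$, we have

$$\mu_0P_\gamma^t\le(2|\mathbb U|)^t\kappa.\tag{7}$$

Thus $\pi_\gamma(A)\le(2|\mathbb U|)^n\kappa(A)+\epsilon_n$, where $\epsilon_n\to0$ does not depend on $\gamma$.

(d) We use the standard perturbation series (Kartashov, 1996). Fix $\gamma$ and its weight $v$, and let $\Delta=P_{\gamma'}-P_\gamma$. If $\eta>0$ and $\gamma'\to\gamma$, then $|\gamma'(u|x)-\gamma(u|x)|\le\delta\gamma(u|x)$ with $\delta\to0$. Hence $\|\Delta\|_v\le\delta\|P_\gamma\|_v\to0$. If $v\equiv1$, then $\|\Delta\|_v\to0$ for every $\eta$.

Put $Z=\sum_{n\ge0}(P_\gamma^n-\mathbf 1\otimes\pi_\gamma)$. For $\gamma'$ near $\gamma$, the series $\tilde\pi=\pi_\gamma\sum_{k\ge0}(\Delta Z)^k$ defines a finite signed measure. It has mass one because $Z1=0$. Multiply $\tilde\pi(I-\Delta Z)=\pi_\gamma$ on the right by $I-P_\gamma$. Since $Z(I-P_\gamma)=I-\mathbf 1\otimes\pi_\gamma$ and $\Delta1=0$, this gives $\tilde\pi P_{\gamma'}=\tilde\pi$. Ergodicity of $P_{\gamma'}$ then gives $\tilde\pi=\pi_{\gamma'}$.

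So $\gamma\mapsto\pi_\gamma$ is continuous in total variation, and its range is compact. A compact family is uniformly dominated by $\sum_k2^{-k}\pi_k$, for any dense sequence $(\pi_k)$ in it. □

Case (a) contains Theorem 4.1 of ASQ when its reference measure is finite, since the density bound can be absorbed into $\psi$.

### 4.3 How Much Recurrence Is Needed

For a state $o$, let $\tau=\min\{t\ge1:X_t=o\}$. Uniform conditions on return times are classical in countable-state control (Hordijk, 1974). Piunovskiy & Zhang (2023) study the loss of continuity of occupation measures without such uniformity. The next theorem shows that equilibrium itself can be lost, even when the policy has a single parameter.

**Theorem 4.2.** *[Recurrence Thresholds] Let all $\mathbb Y^i$ and $\mathbb U^i$ be finite.*

*(i) If $\tau$ is uniformly integrable under the laws $\{\mathbb P_o^\gamma:\gamma\in\Gamma_\eta\}$, an equilibrium with exploration rate $\eta$ exists.*

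*(ii) The same holds if $\eta>0$ and, for each $\gamma\in\Gamma_\eta$, there is $a>0$ with $\mathbb E_o^\gamma e^{a\tau}<\infty$.*

*(iii) Let $r:\mathbb N\to[1,\infty)$ satisfy $\frac1n\log r(n)\to0$. There is a model with countable $\mathbb X$, one agent, one perceived state and two actions which has no equilibrium for any $\eta\in[0,1)$, although every policy gives a positive Harris recurrent chain with*

$$\mathbb E^\gamma_o\tau\le3,\qquad\mathbb E_o^\gamma r(\tau)<\infty.$$

*Proof.* (i) The measure $\pi_\gamma(A)=\mathbb E_o^\gamma\sum_{t<\tau}1_A(X_t)/\mathbb E_o^\gamma\tau$ is invariant, and

$$\pi_\gamma(A)\le\sum_{t<n}P_\gamma^t(o,A)+\mathbb E_o^\gamma(\tau-n)^+.$$

By (7) with $\mu_0=\delta_o$, the family is uniformly dominated. Apply Lemma 4.2 and Theorem 4.1.

(ii) For $\gamma'$ near $\gamma$ we have $\gamma'(u|x)\le e^{a/2}\gamma(u|x)$. Hence

$$\mathbb P_o^{\gamma'}(\tau>n)\le e^{an/2}\,\mathbb P_o^\gamma(\tau>n)\le e^{-an/2}\,\mathbb E_o^\gamma e^{a\tau}.$$

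Finitely many such neighborhoods cover $\Gamma_\eta$, so (i) applies.

(iii) The actions are $0$ and $1$, and a policy is the probability $p$ of action $1$. The environment will test whether $p>1/2$. If it concludes so, it spends a long time in states where action $1$ is costly.

**Parameters.** For $k\ge1$, let $\delta_k=2^{-k-3}$. Choose integers $0=m_0<m_1<\cdots$ and then $L_1<L_2<\cdots$ such that

$$\sum_{k\ge1}\sum_{n\ge m_k}2e^{-2n\delta_k^2}\le\frac14,\qquad L_k\ge2^k\Big(\sum_{n=1}^{m_k}r(n+1)+\sum_{n\ge1}r(n+1)e^{-2n\delta_k^2}\Big).\tag{8}$$

The last series converges because $r$ is subexponential.

**States.** For a binary word of length $n$, and $1\le j\le n$, let $z_j$ be the average of its first $j$ letters minus $1/2$. The word *passes test $k$* if $n\ge m_k$ and $z_{m_k}\in[3\delta_k,9\delta_k]$. Call it

- *$k$-testing* if $m_{k-1}<n\le m_k$ and it passes none of the tests $1,\dots,k-1$;
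- *$k$-waiting* if $m_k<n\le m_k+L_k$, the first test it passes is test $k$, and $z_j\in[\delta_k,11\delta_k]$ for $m_k\le j\le n$.

These classes are disjoint. Put $s(x)=1/L_k$ if $x$ is $k$-testing or $k$-waiting, $s(o)=1$ for the empty word $o$, and $s(x)=0$ otherwise. Appending a letter never increases $s$.

Let $\mathbb X=\{x:s(x)>0\}$. Under action $u$, the state $x$ moves to the word $xu$ with probability $s(xu)/s(x)$, and otherwise to $o$. The costs are

$$c(x,0)=\tfrac12\,1\{x=o\},\qquad c(x,1)=1\{x\text{ is waiting}\}.$$

**Recurrence.** Write $\xi^n$ for the prefix of length $n$ of an infinite binary sequence $\xi$. Its waiting prefixes all belong to one stage $k$, so

$$\sum_{n\ge0}s(\xi^n)\le1+\sum_k\frac{m_k}{L_k}+1\le3.\tag{9}$$

Now let $\xi$ be i.i.d. Bernoulli$(p)$. The transition probabilities telescope, giving

$$\mathbb P_o^p(\tau>n,\ X_n=x)=s(x)\,\mathbb P(\xi^n=x).$$

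Thus $\mathbb E_o^p\tau\le3$, and in the same way $\mathbb E_x^p\tau\le3/s(x)$ for every state $x$. The chain is therefore positive Harris recurrent.

Put $\bar z=p-1/2$. For all large $k$, the interval $[\delta_k,11\delta_k]$ is at distance at least $\delta_k$ from $\bar z$. Hoeffding's inequality then bounds the probability that $\xi^n$ is $k$-waiting by $e^{-2n\delta_k^2}$. We have

$$\mathbb E_o^pr(\tau)\le\sum_{n\ge0}r(n+1)\,\mathbb E\,s(\xi^n).$$

By (8), each large stage $k$ contributes at most $2^{-k}$ to this sum. The remaining stages contain finitely many words. So the sum is finite.

**Nonexistence.** Let $w(p)=\mathbb E\sum_ns(\xi^n)1\{\xi^n\text{ is waiting}\}$ be the mean waiting time per cycle. The sum inside the expectation lies in $[0,1]$. By (8) and Hoeffding's inequality, the event

$$\Omega_0=\{|z_n-\bar z|\le\delta_k\text{ for all }k\text{ and all }n\ge m_k\}$$

has probability at least $3/4$. If $\bar z\le0$, no test is passed on $\Omega_0$, so $w(p)\le1/4$.

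If $\bar z>0$, then $\bar z\in[4\delta_k,8\delta_k]$ for some $k$, and this test is passed on $\Omega_0$. Let $j$ be the first test passed. On $\Omega_0$ we have $\bar z\in[2\delta_j,10\delta_j]$, and so $z_n\in[\delta_j,11\delta_j]$ for all $n\ge m_j$. There are then exactly $L_j$ waiting prefixes, and the sum equals one. Thus $w(p)\ge3/4$.

With one perceived state, the continuation values cancel:

$$Q(1)-Q(0)=\frac{w(p)-1/2}{\mathbb E_o^p\tau}\ \begin{cases}\le-1/12,&p\le1/2,\\ \ge1/12,&p>1/2.\end{cases}\tag{10}$$

In the first case (3) forces $p=1-\eta/2>1/2$. In the second it forces $p=\eta/2<1/2$. Both are contradictions. □

**Remark 4.1.** With the discrete metric, the densities of this model with respect to counting measure are bounded and equicontinuous. Assumption 4.1 of ASQ does not specify that its reference measure is finite, and Definition 4.1 there allows σ-finite measures. Under that reading its existence theorem needs a further hypothesis, such as the one in Corollary 4.1(b). By (10), the failure persists under small uniform changes of the costs.

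## 5 Equilibria and Convergence of Q-Learning in Contractive Systems

We now turn to systems whose invariant measures may be mutually singular. The difficulty is that a policy might concentrate the state on, or very near, a quantizer boundary. We show that for nearly all thresholds no stationary policy can do this.

**Assumption 5.1.** *The action sets are finite, the costs are continuous, and closed balls of $\mathbb X$ are compact. In addition:*

*(i) There is a positive Borel function $L$, with $\log L(W_0)$ integrable and of negative mean, such that*

$$d(F(x,u,w),F(x',u,w))\le L(w)\,d(x,x')\quad\text{for all }x,x',u,w.$$

*(ii) For some $x_*$, the function $D(w)=\max_ud(F(x_*,u,w),x_*)$ satisfies $\mathbb E\log^+D(W_0)<\infty$.*

*(iii) There are $M$-Lipschitz functions $\ell_1,\dots,\ell_J:\mathbb X\to\mathbb R$ and thresholds $\theta_1,\dots,\theta_J$ such that each $\rho^i(x)$ is a function, into a finite set $\mathbb Y^i$, of the bits $1\{\ell_j(x)>\theta_j\}$.*

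Conditions (i)–(ii) are a controlled version of contraction on average; see Diaconis & Freedman (1999). Put $\Lambda_n=\prod_{t<n}L(W_t)$ and fix $0<a_0<-\mathbb E\log L(W_0)$. Then $\Lambda_n=o(e^{-a_0n})$ almost surely.

Under a fixed profile, the system is an iterated function system with discontinuous place-dependent probabilities. Jaroszewska (2013) studies invariant measures for such systems. Uniqueness can fail even for continuous positive probabilities (Stenflo, 2001). The idea of discarding a small set of parameters is familiar for deterministic piecewise contractions (Nogueira et al., 2014; Gaivão, 2022; Gaivão & Pires, 2024).

Here the exceptional set must serve uncountably many randomized policies at once, in the presence of noise. We obtain it by comparing every policy with a countable family of reference policies. This is a likelihood-ratio device from universal coding (Barron, 1985).

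**Lemma 5.1.** *Let $\mathbb U$ be finite and let Assumption 5.1(i) hold. Let $\ell(x,w)$ be a real Borel function with*

$$|\ell(x,w)-\ell(x',w)|\le M(1+L(w))\,d(x,x').$$

*There is a set $E_\ell\subset\mathbb R$ of Hausdorff dimension zero with the following property. For every $\theta\notin E_\ell$, every Borel feedback law $\sigma(u|x)$, every invariant measure $\pi$ of $\sigma$, and every $a>0$,*

$$\mathbb P^\sigma_\pi\big(|\ell(X_n,W_n)-\theta|\le e^{-an}\text{ for infinitely many }n\big)=0.\tag{11}$$

*In particular, by stationarity, $\mathbb P_\pi^\sigma(\ell(X_0,W_0)=\theta)=0$.*

*Proof.* **Reference policies.** Let $\mathcal Q$ be the countable family of feedback laws $q(u|x)=e^{f_u(x)}/\sum_ve^{f_v(x)}$ with all $f_u\in\mathcal D$. Each $\log q(u|\cdot)$ is bounded and Lipschitz. Given $\sigma$ and $\delta\in(0,1)$, put $\sigma_\delta=(1-\delta)\sigma+\delta/|\mathbb U|$. Then

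$$\log^+\frac{\sigma(u|x)}{q(u|x)}\le-\log(1-\delta)+2\max_v|f_v(x)-\log\sigma_\delta(v|x)|.$$

Since $\mathcal D$ is dense in $L^1(\pi)$,

$$\inf_{q\in\mathcal Q}\int\log^+(\sigma/q)\,d(\pi\otimes\sigma)=0.\tag{12}$$

**The exceptional set.** Let $\zeta_{q,n}$ be the law of $\ell(X_n,W_n)$ when the system starts at a fixed point $x_*$ and uses $q$. For rational $a\in(0,a_0)$ and rational $\epsilon>0$, put

$$I_n(\theta)=[\theta-2e^{-an},\theta+2e^{-an}],\qquad A_n(q,a,\epsilon)=\{\theta:\zeta_{q,n}(I_n(\theta))\ge e^{-2\epsilon n}\}.$$

Define

$$E_\ell=\bigcup_a\bigcap_\epsilon\bigcup_{q\in\mathcal Q}\limsup_nA_n(q,a,\epsilon).$$

A disjoint family of intervals $I_n(\theta)$ with $\theta\in A_n$ has at most $e^{2\epsilon n}$ members. Taking a maximal one, we cover $A_n$ by at most $e^{2\epsilon n}$ intervals of length $8e^{-an}$. Hence $\limsup_nA_n$ has dimension at most $2\epsilon/a$. Countable unions preserve this bound, so $E_\ell$ has dimension zero.

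**Change of measure.** Suppose that the event in (11) has probability $b>0$. We show that $\theta\in E_\ell$. By decreasing $a$, we may take it rational and less than $a_0$. Fix a rational $\epsilon>0$, and choose $q$ for which the integral in (12) is less than $b\epsilon/2$. Birkhoff's theorem and Markov's inequality show that, with probability greater than $1-b/2$,

$$\lim_n\frac1n\sum_{t<n}\log^+\frac{\sigma(U_t|X_t)}{q(U_t|X_t)}<\epsilon.\tag{13}$$

Let $\hat X_t$ start at $x_*$ and be driven by the same actions and noise as $X_t$. Then $d(X_t,\hat X_t)\le\Lambda_td(X_0,x_*)\to0$. Since $\log q$ is Lipschitz, (13) implies that for all large $n$,

$$R_n:=\prod_{t<n}\frac{\sigma(U_t|X_t)}{q(U_t|\hat X_t)}\le e^{\epsilon n}.$$

Moreover, almost surely,

$$|\ell(X_n,W_n)-\ell(\hat X_n,W_n)|\le M(\Lambda_n+\Lambda_{n+1})\,d(X_0,x_*)=o(e^{-an}).$$

So the events $B_n=\{\ell(\hat X_n,W_n)\in I_n(\theta),\ R_n\le e^{\epsilon n}\}$ occur infinitely often with positive probability. By the Borel–Cantelli lemma, $\sum_n\mathbb P^\sigma_\pi(B_n)=\infty$.

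Given $X_0$, the string $(U_0,\dots,U_{n-1},W_0,\dots,W_n)$ has density $\prod_{t<n}\sigma(u_t|x_t)$ with respect to counting measure times the noise law. Under $q$ and started from $x_*$, its density is $\prod_{t<n}q(u_t|\hat x_t)$. The ratio of these densities is $R_n$. Therefore

$$\mathbb P_\pi^\sigma(B_n)\le e^{\epsilon n}\,\zeta_{q,n}(I_n(\theta)).$$

If $\theta\notin\limsup_nA_n(q,a,\epsilon)$, the right side is eventually at most $e^{-\epsilon n}$, which is summable. Hence $\theta$ belongs to this upper limit. Since $\epsilon$ was arbitrary, $\theta\in E_\ell$. □

**Theorem 5.1.** *[Existence and Convergence for Generic Thresholds] Let Assumption 5.1 hold. There is a set $E\subset\mathbb R$ of Hausdorff dimension zero, depending only on the dynamics and on $\ell_1,\dots,\ell_J$, such that the following hold whenever no $\theta_j$ lies in $E$.*

*(i) For every $\eta\in[0,1)$ there is an equilibrium with exploration rate $\eta$.*

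*(ii) If $\eta>0$, every $\gamma\in\Gamma_\eta$ has exactly one invariant measure. From every initial state, the empirical law of $(X_t,Y_t,U_t,Y_{t+1})$ converges weakly to its stationary law, almost surely.*

*(iii) Suppose that the agents play an equilibrium with $\eta>0$. From every initial state, the empirical costs and transition frequencies of Agent $i$ converge almost surely to (1) at each $y$ with $\pi^i(y)>0$. If all its bins have positive mass, its Q-learning iterates converge almost surely to the equilibrium function $Q^i$.*

*Proof.* Let $E$ be the union of the sets $E_\ell$ for the finitely many functions $\ell(x,w)=\ell_j(x)$ and $\ell(x,w)=\ell_j(F(x,u,w))$.

**Step 1: compactness.** Under any control, $d(X_{t+1},x_*)\le L(W_t)d(X_t,x_*)+D(W_t)$. Hence

$$d(X_n,x_*)\le\Lambda_nd(X_0,x_*)+\sum_{t<n}D(W_t)\prod_{t<s<n}L(W_s).$$

By reversing the noise sequence, the sum has the law of $\sum_{t<n}D(W_t)\Lambda_t$. The series $S=\sum_{t\ge0}D(W_t)\Lambda_t$ is finite almost surely, because $\frac1t\log^+D(W_t)\to0$. So, for every initial law and every control,

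$$\limsup_n\mathbb P(d(X_n,x_*)>R+1)\le\mathbb P(S>R).\tag{14}$$

Let $\mathcal G$ be the set of probability measures $\mu$ on $\mathbb X\times\mathbb U$ whose state marginal $\mu_{\mathbb X}$ equals $\mu\mathcal T$. Each has the form $\pi\otimes\sigma$, with $\pi$ invariant for a feedback law $\sigma$. Thus $\mathcal G$ is tight by (14). It is closed because $\mathcal T$ is weakly continuous, and so it is compact.

**Step 2: the sets $K_m$.** Define

$$Z_0=\bigcup_j\{\ell_j=\theta_j\},\qquad Z_k=\{x:\max_u\mathcal T(Z_0|x,u)\ge1/k\},\quad k\ge1.$$

These sets are closed, and $\rho$ is locally constant off $Z_0$. Lemma 5.1 gives $\mu_{\mathbb X}(Z_k)=0$ for all $k\ge0$ and all $\mu\in\mathcal G$.

The upper semicontinuous functions $\mu\mapsto\mu_{\mathbb X}(\{d(\cdot,Z_k)\le\delta\})$ decrease to zero as $\delta\downarrow0$. By Dini's theorem, they do so uniformly on $\mathcal G$. For each $k\ge1$, choose an open neighborhood of $Z_k$ with mass at most $2^{-k-1}/m$ under every $\mu_{\mathbb X}$. Remove these neighborhoods from a closed ball whose complement has mass less than $1/(2m)$ under every $\mu_{\mathbb X}$. The remaining set $K_m$ is compact, and $\mu_{\mathbb X}(K_m)>1-1/m$ on $\mathcal G$.

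At $x\in K_m$ we have $\mathcal T(Z_0|x,u)=0$ for all $u$. Hence $x\mapsto\int f\,1\{\rho=y\}\,d\mathcal T(\cdot|x,u)$ is continuous there for each $f\in C_b(\mathbb X)$ and $y\in\mathbb Y$. With each $\lambda^i$ uniform, Assumption 4.1(i)–(ii) holds.

**Step 3: existence.** Fix $\gamma\in\Gamma$ and put $\pi_n=\frac1n\sum_{t<n}P_\gamma^t(x_*,\cdot)$. By (14), a subsequence of $\pi_n\otimes\gamma$ converges to some $\mu$. Weak continuity of $\mathcal T$ gives $\mu\in\mathcal G$. The functions $\gamma(u|\cdot)$ are continuous off the $\mu_{\mathbb X}$-null set $Z_0$, so $\mu=\mu_{\mathbb X}\otimes\gamma$. Thus $\mu_{\mathbb X}\in\mathcal K$ is invariant for $P_\gamma$. Theorem 4.1 now proves (i).

**Step 4: local coupling.** We use asymptotic coupling, in the tradition of Elton (1987) and Hairer et al. (2011). Let $\eta>0$ and $\gamma\in\Gamma_\eta$. By Step 3 and ergodic decomposition, $P_\gamma$ has an ergodic invariant measure $\pi$. Let $G$ be the shift-invariant event that the empirical law in (ii) converges to the stationary law under $\pi$. Put $h(x)=\mathbb P_x^\gamma(G)$. By Birkhoff's theorem, $h=1$ $\pi$-almost everywhere.

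Construct the trajectories $X^x_t$ from all initial states with the same noise. Select their actions as a fixed function of the perceived states and of common i.i.d. uniform variables. For $\pi$-almost every $x$,

$$\Theta^x:=\inf_{n\ge0}\ \Lambda_n^{-1}\min_j|\ell_j(X_n^x)-\theta_j|>0\quad\text{almost surely}.$$

Indeed, Lemma 5.1 shows that every term is positive, and (11) with $a=a_0$ shows that the terms tend to infinity.

Fix such an $x$ in the support of $\pi$, with $h(x)=1$. Choose $\delta>0$ with $\mathbb P(\Theta^x>M\delta)\ge1/2$, and let $d(x',x)\le\delta$. On the event $\{\Theta^x>M\delta\}$, if the two trajectories have used the same actions before time $n$, then

$$|\ell_j(X_n^{x'})-\ell_j(X_n^x)|\le M\Lambda_n\delta<|\ell_j(X_n^x)-\theta_j|\quad\text{for all }j.$$

They therefore have the same perceived states and actions at time $n$. By induction this holds at all times, and the distance between the trajectories tends to zero. Hence $h\ge1/2$ on the closed ball $B(x,\delta)$.

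**Step 5: all initial states.** Let $B$ be a closed ball around $x_*$ so large that $\pi(B^c)<\pi(B(x,\delta/2))$. For large $n$, the stationary chain satisfies, with positive probability,

$$X_0\in B,\qquad\Lambda_n\operatorname{diam}B\le\delta/2,\qquad d(X_n,x)\le\delta/2.$$

So there are a point $x_0\in B$ and a Borel set $A$ of input strings $(u_t,w_t)_{t<n}$ for which the last two inequalities hold from $x_0$. We can take $A$ to have mass $\alpha>0$ under counting measure times the noise law. By Assumption 5.1(i), each string in $A$ sends every point of $B$ into $B(x,\delta)$.

Every joint action has probability at least $p_0=\eta^N/|\mathbb U|$ at every state. From any initial state, the input string therefore lies in $A$ with probability at least $p_0^n\alpha$. Hence $h\ge p_0^n\alpha/2$ on $B$.

By Lévy's zero–one law, $h(X_t)\to1_G$ almost surely. Thus $G$ occurs almost surely on the event that $B$ is visited infinitely often. By (14), the probability of that event tends to one as $B$ grows. So $h\equiv1$.

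For any invariant measure $\pi'$ and $f\in C_b(\mathbb X)$, bounded convergence now gives $\pi'(f)=\mathbb E^\gamma_{\pi'}\frac1n\sum_{t<n}f(X_t)\to\pi(f)$. This proves (ii).

**Step 6: learning.** Apply (ii) to the function $1\{Y^i_t=y,U^i_t=a\}$, and to its products with $c^i(X_t,U_t)$ and with $1\{Y^i_{t+1}=y'\}$. These are bounded continuous functions of the quadruple in (ii). The first average tends to $\pi^i(y)\gamma^i(a|y)$, which is positive when $\pi^i(y)>0$. The ratios of the other averages to it then tend to the quantities in (1).

If all bins have positive mass, (2)–(3) identify $Q^i$ with the unique solution of the perceived Bellman equation. Theorem 2.1 gives (iii). □

**Remark 5.1.** Some thresholds must be excluded. For $X_{t+1}=X_t/2$ and the bit $1\{x>0\}$, a trajectory from $x>0$ always reports $1$. The only invariant measure is $\delta_0$, under which the bit is $0$. So (ii) fails at $\theta=0$.

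**Examples.** The following models lie outside the hypotheses of ASQ.

- **Stable Linear Systems.** Let $X_{t+1}=AX_t+b(U_t)+W_t$ in Euclidean space, where $A$ has spectral radius less than one and $\mathbb E\log^+\|W_0\|<\infty$. In a suitable norm $A$ is a contraction, so Theorem 5.1 applies to grid and polyhedral quantizers with generic offsets. The noise may be discrete, degenerate or absent.
- **Unquantized Local States.** Let $\mathbb X=\prod_i\mathbb Y^i$, let each agent observe its own coordinate, and let the actions be finite. Suppose that $\mathcal T$ has a bounded Borel density with respect to $\lambda$. The proof of Corollary 4.1(a) applies unchanged, so equilibria exist.
- **Noisy Sensors and Continuous Actions.** Let a physical state $s$ in a compact metric space have a weakly continuous kernel and continuous costs. Let Agent $i$ observe a continuous real function of $s$ plus independent nondegenerate Gaussian noise, and take $x=(s,y)$. Assumption 4.1(i) holds, and the maps in (ii) are continuous everywhere by generalized dominated convergence. The transition laws are tight, so we can choose $K_m$ with $\mathcal T(K_m|x,u)>1-1/m$ for all $(x,u)$. By Lemma 4.1, $\pi\mapsto(\pi\otimes\gamma)\mathcal T$ is then a continuous self-map of the nonempty compact convex set $\Pi$. Its fixed point gives (iii), and Theorem 4.1 applies.

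## 6 Conclusion

Agentic subjective Q-learning equilibria exist without hidden-state densities, Harris recurrence or finite perceived models. Given absolutely continuous information, it is enough that the model be continuous on compact sets which carry nearly all the invariant mass, uniformly over policies. Recurrence under each policy cannot replace this uniformity, even with bounded mean return times and any prescribed subexponential moment. For contractive systems the uniformity holds for all thresholds outside a set of dimension zero, and exploration then makes the learned model independent of the initial state. Our convergence statements concern learning under a fixed profile; we have not studied policy revision dynamics.

## References

C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.

R. M. Anderson, H. Duanmu, A. Ghosh, and M. A. Khan. On existence of Berk–Nash equilibria in misspecified Markov decision processes with infinite spaces. arXiv:2206.08437, 2022.

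Anonymous (ASQ). Agentic subjective Q-learning equilibrium. Manuscript under review.

E. J. Balder. Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research*, 13:265–276, 1988.

A. R. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41:45–76, 1999.

N. Dudebout and J. S. Shamma. Empirical evidence equilibria in stochastic games. In *IEEE Conference on Decision and Control*, pp. 5780–5785, 2012.

J. H. Elton. An ergodic theorem for iterated maps. *Ergodic Theory and Dynamical Systems*, 7:481–488, 1987.

I. Esponda and D. Pouzo. Equilibrium in misspecified Markov decision processes. *Theoretical Economics*, 16:717–757, 2021.

E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky. Markov decision processes with incomplete information and semiuniform Feller transition probabilities. *SIAM Journal on Control and Optimization*, 60, 2022.

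J. P. Gaivão. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. arXiv:2211.14140, 2022.

J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, 149:223–259, 2011.

A. Hamed, J. R. Marden, and J. S. Shamma. Learning empirical evidence equilibria under weak environmental coupling. arXiv:2605.17848, 2026.

A. Hordijk. *Dynamic Programming and Markov Potential Theory*. Mathematisch Centrum, 1974.

J. Jaroszewska. A note on iterated function systems with discontinuous probabilities. *Chaos, Solitons & Fractals*, 49, 2013.

A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. *Transactions on Machine Learning Research*, 2024.

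N. V. Kartashov. *Strong Stable Markov Chains*. VSP, 1996.

P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632, 1985.

A. Nogueira, B. Pires, and R. A. Rosales. Piecewise contractions defined by iterated function systems. arXiv:1408.1663, 2014.

A. S. Nowak and T. E. S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*, 17:519–526, 1992.

T. J. Perkins and M. D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *International Conference on Machine Learning*, 2002.

A. Piunovskiy and Y. Zhang. On the continuity of the projection mapping from strategic measures to occupation measures in absorbing Markov decision processes. arXiv:2311.14043, 2023.

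A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.

Ö. Stenflo. A note on a theorem of Karlin. *Statistics & Probability Letters*, 54:183–187, 2001.

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25(419):1–69, 2024.

S. Yüksel. On Borkar and Young relaxed control topologies and continuous dependence of invariant measures on control policy. *SIAM Journal on Control and Optimization*, 62:2367–2386, 2024.
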